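# An Almost-Linear Time Approximation Scheme for Weighted $\ell_p$-Low Rank Approximation with Bounded, Low-Rank Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In weighted $\ell_p$-low rank approximation we are given $n\times d$ integer matrices $A$ and $W$, and we look for a matrix $X$ of rank at most $k$ minimizing $\sum_{i,j}|W_{ij}(A_{ij}-X_{ij})|^p$. When $W$ has rank $r$, approximation schemes are known for $p=2$ (Razenshteyn, Song and Woodruff) and for $0<p<2$ (Ban et al.), but they take time $(nd)^{\mathrm{poly}(kr/\varepsilon)}$. We show that whether the parameters can leave the exponent depends on $\Delta$, the ratio between the largest and smallest nonzero weight.

1. For every fixed rational $p>0$, we give a randomized algorithm that returns rank at most $k$ and cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$. On $L$-bit entries it takes time $nd\cdot(\log 4nd\Delta)^{\mathrm{poly}(kr/\varepsilon)}\cdot\mathrm{poly}(L+\log\frac1\delta)$. The additive term is needed only when $W$ has zeros. If the entries and $1/\delta$ are polynomially bounded, the time is $2^{\mathrm{poly}(kr/\varepsilon)}(nd)^{1+o(1)}$. The main step is a coreset whose size is polylogarithmic in $nd\Delta$ for fixed $k,r,\varepsilon$. The algorithm extends to tensors of fixed order.

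2. Some restriction on $\Delta$ is necessary. For every constant $\alpha>0$, if $\log\Delta$ may be as large as $n^\alpha$, then approximation within any polynomial factor is W[1]-hard with parameter $k+r$. Under the Exponential Time Hypothesis, the exponent of $\log\Delta$ in our running time cannot be made $o(k+r)$.

## 1 Introduction

A low rank approximation summarizes an $n\times d$ matrix $A$ by a product $UV$, where $U$ has $k$ columns and $V$ has $k$ rows. The entries of $A$ are often not equally trustworthy, and some may be missing. One then fixes a weight matrix $W$ and minimizes $\|W\circ(A-UV)\|_p^p$, where $\circ$ is the entrywise product and the norm is entrywise [SJ03]. With arbitrary weights the problem is NP-hard already for $p=2$ and $k=1$ [GG11]. A standard structural assumption is that $W$ has small rank $r$.

*Unweighted Approximation.* Ban, Bhattiprolu, Bringmann, Kolev, Lee and Woodruff [BBB+19] gave a $(1+\varepsilon)$-approximation for $0<p<2$ and polynomially bounded entries, in time $(nd)^{\mathrm{poly}(k/\varepsilon)}$. Anderson, Bakshi and Hopkins [ABH26] obtained the same bound for even $p$. For $1\le p<2$, Mahankali and Woodruff [MW21] achieved time $2^{\mathrm{poly}(k/\varepsilon)}+\mathrm{poly}(nd)$ with output rank $3k$.

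*Weighted Approximation.* Take $n\ge d$. For $p=2$ and weights of rank $r$, Razenshteyn, Song and Woodruff [RSW16] gave a scheme running in time $n^{O(k^2r/\varepsilon)}$. They obtained time $2^{\mathrm{poly}(kr/\varepsilon)}\mathrm{poly}(n)$ for bounded weights with only $r$ *distinct* columns. That assumption is much stronger: it excludes the rank-two matrix $W_{ij}=i-j$. For $0<p<2$ and bounded entries, [BBB+19] gives time $n^{r\cdot\mathrm{poly}(k/\varepsilon)}$. Faster algorithms change the problem. They add regularization [BWZ19], allow larger rank and error proportional to the norm of $A$ [MMW21], or return a matrix that need not have low rank [WY24a].

To our knowledge, the following question was open even for $p=2$: *for weights of rank $r$, is there an approximation scheme whose running time is $f(k,r,\varepsilon)$ times a fixed polynomial in the input size?*

### 1.1 Our Results

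The answer is yes for polynomially bounded weights. It is no for general weights written in binary, under standard assumptions.

Throughout, $p>0$ is a fixed rational number. Implied constants and the degrees of polynomials may depend on $p$. Running times count bit operations.

#### 1.1.1 Algorithms

**Definition (Weighted $\ell_p$-Rank-$k$ Approximation).** The input consists of $k\geq 1$ and matrices $A,W\in\mathbb Z^{n\times d}$ with $L$-bit entries, where $1\le\mathrm{rank}(W)\le r$. The cost of $U\in\mathbb R^{n\times k}$, $V\in\mathbb R^{k\times d}$ is $\|W\circ(A-UV)\|_p^p$, and $\mathrm{OPT}$ is the infimum of the cost. Let $\Delta$ be the ratio between the largest and smallest nonzero $|W_{ij}|$, and put
$$D=\log_2(4nd\Delta).$$

**Theorem 1 (Approximation scheme).** *Given $\varepsilon,\delta\in(0,1)$, a randomized algorithm finds, with probability at least $0.9$, rational $U,V$ of cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$. Its running time is*
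$$nd\cdot D^{\mathrm{poly}(kr/\varepsilon)}\cdot\mathrm{poly}\big(L+\log(1/\delta)\big).$$
*If $W$ has no zero entry, $\delta$ can be omitted from both bounds.*

With zero weights the infimum can be $0$ without being attained [GG11], so $\delta$ cannot be omitted in general.

Since $D^t\le 2^{t^2+(\log_2D)^2}$, the algorithm is fixed-parameter tractable whenever $\Delta\le\mathrm{poly}(nd)$, whatever the bit length of $A$. If all entries and $1/\delta$ are at most $\mathrm{poly}(nd)$, it runs in time $2^{\mathrm{poly}(kr/\varepsilon)}(nd)^{1+o(1)}$.

Theorem 1 rests on a structural result. Write $A_i$ for row $i$ of $A$, and define
$$f_i(V)=\min_{u\in\mathbb R^k}\|W_i\circ(A_i-uV)\|_p^p,\qquad F(V)=\sum_i f_i(V).$$
For a reference matrix $B$, define
$$e_i=\|W_i\circ(A_i-B_i)\|_p^p,\qquad \beta=\sum_ie_i.$$

**Theorem 2 (Coreset).** *Let $\gamma\in(0,1)$, and let $B=PQ$, where $P$ has $2k$ columns. Here $A,P,Q$ may have $L$-bit rational entries. In time $nd\cdot2^{\mathrm{poly}(kr)}\mathrm{poly}(LD/\gamma)$ one can compute integers $0\le\omega_i\le n^{O(1)}$ such that the following holds with probability at least $1-2^{-10D}$. At most $2^{O(k^2r^3)}D^{O(kr^2)}\gamma^{-O(1)}$ of them are nonzero, $|\sum_i\omega_i^pe_i-\beta|\le\gamma\beta$, and*
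$$\Big|\sum_i\omega_i^pf_i(V)-F(V)\Big|\le\gamma\,(F(V)+\beta)\qquad\text{for all }V\in\mathbb R^{k\times d}.$$
*The statement remains true with $D$ replaced by any larger number.*

If $\beta=O(\mathrm{OPT})$, the cost of every $k$-dimensional subspace is preserved up to a factor $1\pm O(\gamma)$.

#### 1.1.2 Hardness

**Theorem 3 (Hardness for large weights).** *Fix $c,\alpha>0$. Consider instances with $A\in\{0,1\}^{n\times2k}$, so that one may take $r=2k$, with positive weights, and with $\log\Delta\le n^\alpha$. Approximating $\mathrm{OPT}$ within a factor $n^c$ on these instances is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(k)\,n^c(\log\Delta)^{o(k)}$ for any computable $f$.*

The reduction is deterministic. It therefore also excludes randomized algorithms under the randomized forms of these assumptions.

#### 1.1.3 Additional Results

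**Tensors.** Theorem 1 holds for CP-rank-$k$ approximation of tensors of any fixed order, provided each single-mode flattening of the weight tensor has rank at most $r$ (Theorem 4).

**Coreset size.** For each fixed odd $k\ge3$ and $r=2k$, there are instances on which a coreset as in Theorem 2 needs $(\log\Delta)^{(k-1)/2-o(1)}$ rows (Theorem 5). This bound is unconditional.

#### Related Work

Several ingredients come from earlier papers. Treating the entries of a sketch as unknowns of a polynomial system is due to [RSW16], and [BBB+19] brought sketch guessing to $\ell_p$ error. Section 4.1 adapts that method. Lemma 2 is a version, for all $p>0$, of the cost-difference sampling in [MMWY22, WY24b].

Our pivot tree is inspired by the coresets of Edwards and Varadarajan [EV05] for covering integer points by slabs. Peeling dominating sets to bound the share of a single row follows Varadarajan and Xiao [VX12], and repeated halving goes back to Talagrand [Tal90]. The hardness proof uses the encoding of Clique by forbidden boxes, as in Chan [Cha10].

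The main new steps are the reduction from weighted regression costs to a domination property of $W$ on $k+1$ columns, and the realization of forbidden boxes by weights.

### 1.2 Our Techniques

#### 1.2.1 Algorithms

A running time of $(nd)^{\mathrm{poly}(kr/\varepsilon)}$ is affordable once $n$ and $d$ are polylogarithmic. We therefore shrink the instance by sampling rows and then columns. For this we must identify a small set of rows outside of which no row ever carries a large share of $F(V)$.

Weights make this difficult. Take $k=1$, the data row $(1,0)$, weights $(w_1,w_2)$, and $V=(1,t)$. The cost of the row is of order $\min(|w_1|,|tw_2|)^p$. The solution chooses $t$, and so it chooses the scale at which rows become expensive. Such costs are not norms of a linear function of the row, so leverage scores do not control them.

Suppose we know a good solution $B$ of rank $2k$. For fixed $V$, all weighted residuals of rows of $B$ lie in one space of dimension at most $3kr$. On this space the $\ell_p$ norm is comparable to a rescaled maximum norm. By duality, the cost of row $i$ is then witnessed by a vector $z$ supported on only $k+1$ columns. The same witness applies to another row if that row has two properties: its inner product with $z$ is not much smaller, and its weights are not much smaller in *any* of those columns.

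We construct a polylogarithmic set that contains such a row for every $i$ and $z$. For each $i$ it contains a sequence of $(k+1)r$ rows, any $r$ of which nearly span $W_i$ with bounded coefficients. One column can then disqualify at most $r-1$ rows of the sequence, so some row survives all $k+1$ columns.

The matrix $B$ comes from recursion: we solve the upper and lower halves of the instance and stack the answers.

#### 1.2.2 Hardness

The same two-column example drives the lower bound. A solution of rank $k$ can choose $\Omega(k)$ scales independently, and we let each scale name a vertex of a graph. Because a row pays the minimum of several terms, it can forbid one pair of names.

**Paper Outline.** Section 2 collects tools. Section 3 proves Theorem 2, Section 4 proves Theorem 1, and Section 5 proves Theorem 3. Section 6 contains the additional results.

## 2 Preliminaries

We abbreviate $\|\cdot\|_p$ to $\|\cdot\|$, and $\mathrm{dist}$ denotes Euclidean distance. Accuracy parameters may be assumed smaller than a suitable constant. For real $x,y$ and $\gamma\in(0,1)$,
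$$|x+y|^p\le2^p(|x|^p+|y|^p),\qquad\big||x+y|^p-|x|^p\big|\le\gamma|x|^p+O(\gamma^{-p})|y|^p.\tag{1}$$
For the second inequality, distinguish whether $|y|$ is below a small constant times $\gamma|x|$.

Call a first-order formula over the reals *$t$-small* if it has at most $t$ variables and $t$ atoms, constant degree, and a constant number of quantifier alternations.

**Fact 1** ([Ren92], [BPR06, Chapters 7, 13, 14]).

1. $N$ quadratic polynomials in $r$ variables realize at most $(2N)^{O(r)}$ sign vectors.
2. $N$ $t$-small formulas with common free variables $\theta$ realize at most $(2N)^{\mathrm{poly}(t)}$ vectors of truth values.
3. For $L$-bit rational coefficients, a real algebraic $\theta$ for each such vector can be found in time $(2N)^{\mathrm{poly}(t)}\mathrm{poly}(L)$. If another such formula defines a unique point $u(\theta)$, this point can be written down to error $2^{-L'}$ in time $(2N)^{\mathrm{poly}(t)}\mathrm{poly}(L+L')$.

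The next lemma is the usual Auerbach basis argument.

**Lemma 1.** *Let $Y\subseteq\mathbb R^d$ have dimension at most $q$, and put $S=2q^{p+1}$. There are a probability vector $\nu$, whose entries are ratios of integers in $[2d]$, and a basis $(y^a)$ of $Y$ with $|y^a_j|^p\le2q\nu_j$, such that every $y=\sum_ac_ay^a$ has $|c_a|\le\|y\|$. Consequently,*
$$\|y\|^p\le\max_j|y_j|^p/\nu_j\le S\|y\|^p\qquad(y\in Y).\tag{2}$$

*Proof.* Assume $Y\ne\{0\}$. Among bases with all $\|y^a\|=1$, take one of maximum volume. Cramer's rule gives $|c_a|\le\|y\|$. Let $\mu_j$ be the average of $|y_j^a|^p$ over $a$, and take $\nu_j$ proportional to $\lfloor d\mu_j\rfloor+1$. These integers sum to at most $2d$, so $\nu_j\ge\mu_j/2$. This gives the bound on $y_j^a$ and the right inequality in (2). The left one follows from $\sum_j\nu_j=1$. ∎

A *sketch* $J$ of size $s$ is a list of columns $j_1,\dots,j_s$ together with numbers $\nu_{j_t}$ that are ratios of integers in $[2d]$. There are at most $(4d^3)^s$ sketches. Put
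$$\|x\|_J^p=\frac1s\sum_{t=1}^s\frac{|x_{j_t}|^p}{\nu_{j_t}}.$$

**Lemma 2.** *Let $Y\subseteq\mathbb R^d$ have dimension at most $q$, and let $E_1,\dots,E_n\in\mathbb R^d$. There are a sketch $J$ of size $\mathrm{poly}(q/\gamma)$ and numbers $\eta_i\ge0$ with $\sum_i\eta_i\le O(\gamma)\sum_i\|E_i\|^p$ such that, for all $i$ and all $y\in Y$,*
$$\Big|\big(\|E_i+y\|^p-\|E_i\|^p\big)-\big(\|E_i+y\|_J^p-\|E_i\|_J^p\big)\Big|\le\eta_i+O(\gamma)\|y\|^p.\tag{3}$$

*Proof.* Draw $s$ independent columns from the distribution $\nu$ of Lemma 1, and let $M=S\gamma^{-p-1}$. For a vector $E$, let
$$H=\{j:|E_j|^p>M\nu_j\|E\|^p\}.$$
Then $\nu(H)\le1/M$. Let $E'$ be $E$ with its entries in $H$ set to zero. Call $E$ *good* if

- (a) at most $2s/M$ samples lie in $H$, and
- (b) $\big|\|E'+y\|_J^p-\|E'+y\|^p\big|\le\gamma(\|E\|^p+\|y\|^p)$ for all $y\in Y$.

We claim that, for $s=\mathrm{poly}(q/\gamma)$, a fixed $E$ is bad with probability at most $\gamma^{p+1}$, even conditioned on the value of any one sample. For (a) this is Hoeffding's inequality. For (b), by homogeneity it suffices to have error $\gamma$ on the vectors
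$$x=c_0E'/\|E\|+\sum_ac_ay^a,\qquad |c_0|,|c_a|\le1,$$
with the first term omitted if $E=0$. Each $x_j\nu_j^{-1/p}$ is a linear form in $c$ with coefficients at most $M^{1/p}$ in absolute value. So $|x_j|^p/\nu_j\le\mathrm{poly}(q/\gamma)$, and it suffices to check a grid with $\mathrm{poly}(q/\gamma)$ points per axis. Hoeffding's inequality and a union bound prove the claim. Fixing one sample moves each average by at most $\mathrm{poly}(q/\gamma)/s$.

Suppose $E$ is good. Replacing $E$ by $E'$ changes the first bracket of (3) by
$$\Big|\sum_{j\in H}\big(|E_j+y_j|^p-|E_j|^p-|y_j|^p\big)\Big|\le\gamma\|E\|^p+O(\gamma^{-p})S\nu(H)\|y\|^p,$$
using (1) and (2). This is $O(\gamma)(\|E\|^p+\|y\|^p)$. By (a), the second bracket changes by $O(\gamma)(\|E\|_J^p+\|y\|^p)$. Now apply (b) at $y$ and at $0$. We obtain (3) with $\eta=O(\gamma)(\|E\|^p+\|E\|_J^p)$.

Next let $\mathcal E$ be the event that the zero vector is good. It has probability at least $1/2$, and it says that $\|y\|_J^p=(1\pm\gamma)\|y\|^p$ on $Y$. On $\mathcal E$, use (1) to compare the first bracket with $\|y\|^p$ and the second with $\|y\|_J^p$. This gives (3) for *every* $E$, with $\eta=O(\gamma^{-p})(\|E\|^p+\|E\|_J^p)$.

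On $\mathcal E$ we may therefore take
$$\eta_i=O\big(\gamma+\gamma^{-p}\mathbf 1[E_i\text{ bad}]\big)\big(\|E_i\|^p+\|E_i\|_J^p\big).$$
Conditioning on each sample in turn shows $\mathbb E\big[\mathbf 1[E_i\text{ bad}]\,\|E_i\|_J^p\big]\le\gamma^{p+1}\|E_i\|^p$. Hence $\mathbb E\,\eta_i=O(\gamma)\|E_i\|^p$. Conditioning on $\mathcal E$ at most doubles this expectation, so a suitable outcome exists. ∎

**Corollary 3.** *Let $\mathrm{rank}(B)\le2k$ and $V\in\mathbb R^{k\times d}$. For a sketch $J$ write*
$$\phi_i(u)=\|W_i\circ(A_i-uV)\|^p,\qquad\phi_i^J(u)=\|W_i\circ(A_i-uV)\|_J^p,$$
*and $\kappa_i=e_i-\|W_i\circ(A_i-B_i)\|_J^p$. There are a sketch of size $\mathrm{poly}(kr/\gamma)$ and numbers $\eta_i\geq0$ with $\sum_i\eta_i\le\gamma\beta$ such that*
$$|\phi_i(u)-\phi_i^J(u)-\kappa_i|\le\gamma\phi_i(u)+\eta_i\qquad\text{for all }i,u.\tag{4}$$

*Proof.* Let $Y$ be spanned by the entrywise products of a row of $W$ with a row of $B$ or of $V$. Then $\dim Y\le3kr$. Apply Lemma 2 with $E_i=W_i\circ(A_i-B_i)$ and $y=W_i\circ(B_i-uV)$. Use $\|y\|^p\le2^p(\phi_i(u)+e_i)$ and rescale $\gamma$. ∎

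## 3 Coresets for Low-Rank Weights

In this section we prove Theorem 2, and we use its notation.

### 3.1 A Small Set of Dominating Rows

**Lemma 4.** *Let $x_1,\dots,x_t$ be linearly independent, let $\mathcal F_l=\mathrm{span}(x_1,\dots,x_l)$, and let $x$ be another vector. Suppose that for each $l\le t$ and each $x'\in\{x,x_{l+1},\dots,x_t\}$,*
$$\mathrm{dist}(x',\mathcal F_{l-1})\le2\,\mathrm{dist}(x_l,\mathcal F_{l-1}).$$
*Then the orthogonal projection of $x$ onto $\mathcal F_t$ equals $\sum_lc_lx_l$ with $\sum_l|c_l|\le3^t$.*

*Proof.* Take inner products with the $l$-th Gram–Schmidt vector of $x_1,\dots,x_t$. The hypothesis gives $|c_l|\le2(1+\sum_{l'>l}|c_{l'}|)$. So $1+\sum_{l'\ge l}|c_{l'}|$ at most triples when $l$ decreases by one. ∎

**Lemma 5.** *In time $nd\cdot2^{\mathrm{poly}(kr)}\mathrm{poly}(LD)$ one can find a set $C$ of at most $m_0=2^{O(k^2r^3)}D^{O(kr^2)}$ rows with the following property. For every row $i$ and every $z\in\mathbb R^d$ with at most $k+1$ nonzero entries, some $\pi\in C$ satisfies*
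$$|\langle z,B_\pi\rangle|\ge9^{-k}|\langle z,B_i\rangle|\quad\text{and}\quad|W_{\pi j}|\ge3^{-r-1}|W_{ij}|\ \text{ for all }j\in\mathrm{supp}(z).\tag{5}$$

*Proof.* Let $h=(k+1)r$, and let $\tau$ be half the smallest nonzero $|W_{ij}|$.

*Types.* Consider a sequence of at most $h$ rows, called pivots. The *type* of row $i$ over this sequence records which inequalities
$$\mathrm{dist}\big(W_i,\mathrm{span}\{W_\pi:\pi\in I\}\big)>2^\ell\tau$$
hold, for all subsets $I$ of the pivots and all integers $\ell\ge0$. If two rows have the same type, their distances to any such span are either both at most $\tau$, or both above $\tau$ and within a factor two.

All distances are at most $2\sqrt d\,\Delta\tau$, so only $O(D)$ values of $\ell$ matter. A type is thus determined by the signs of $O(2^hD)$ quadratic polynomials on the row space of $W$. By Fact 1 there are $(2^hD)^{O(r)}$ types.

*The tree.* A node at level $l$ consists of a sequence of $l$ pivots and a nonempty class of rows with a common type over it. At level zero, partition all rows by their type over the empty sequence.

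At a node of level $l<h$, select rows of its class greedily. Each time, take the row $\pi$ for which $P_\pi$ is farthest from the span of the rows of $P$ already selected at this node. Stop when all distances vanish, but select at least one row. At most $2k$ rows are selected. By Lemma 4, every $P_i$ in the class is a combination of the selected rows whose coefficients have absolute sum at most $9^k$. The same then holds for $B_i$.

Add the selected rows to $C$. For each selected row, append it to the pivot sequence and split the class by type over the longer sequence. The resulting nodes are the children.

A node has at most $2k(2^hD)^{O(r)}$ children and the depth is $h$, which gives the bound on $|C|$. Each row belongs to at most $(2k)^l$ nodes at level $l$, which gives the running time.

*Finding $\pi$.* Given $i$ and $z$, walk down the tree through classes containing $i$. At each node, choose the selected row with the largest $|\langle z,B_\pi\rangle|$. This produces pivots $\pi_1,\dots,\pi_h$, possibly with repetitions. All of them satisfy the first inequality in (5). Moreover, $\pi_l$ has the same type as $i$ over $\pi_1,\dots,\pi_{l-1}$.

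Take any $r$ positions of this sequence, and let $x_1,\dots,x_r$ be the corresponding rows of $W$, in order. Put $\mathcal F_l=\mathrm{span}(x_1,\dots,x_l)$. Whenever $\mathrm{dist}(W_i,\mathcal F_{l-1})>\tau$, the distances of $W_i,x_l,\dots,x_r$ to $\mathcal F_{l-1}$ are all positive and within a factor two of each other. If this happens for every $l\le r$, then $\mathcal F_r$ is the whole row space of $W$. Hence there is a least $t\le r$ with $\mathrm{dist}(W_i,\mathcal F_t)\le\tau$.

Lemma 4 applies to $x_1,\dots,x_t$ and $W_i$. For every column $j$ it yields
$$|W_{ij}|\le\tau+3^r\max_l|(x_l)_j|.$$
If $W_{ij}\ne0$, then $\tau\le|W_{ij}|/2$, so $\max_l|(x_l)_j|\ge3^{-r-1}|W_{ij}|$. This bound is trivial if $W_{ij}=0$.

The $r$ positions were arbitrary. So for each column $j$, at most $r-1$ positions violate the second inequality in (5). Since $(k+1)(r-1)<h$, some position satisfies it on all of $\mathrm{supp}(z)$. ∎

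We now pass from weights to costs. Let
$$c_i(V)=\min_u\|W_i\circ(B_i-uV)\|^p.$$

**Lemma 6.** *There is $\Gamma=2^{O(k+r)}$ such that, for every $V$ and every row $i$, some $\pi\in C$ has $c_i(V)\le\Gamma c_\pi(V)$.*

*Proof.* Let $Y$ be the space in the proof of Corollary 3. It contains $W_l\circ(B_l-uV)$ for all $l$ and $u$. Take $\nu$ and $S$ from Lemma 1, and put $N(y)=\max_j|y_j|\nu_j^{-1/p}$. Let
$$\mu=\min_uN\big(W_i\circ(B_i-uV)\big).$$
By (2), $c_i(V)\le\mu^p$, so we may assume $\mu>0$.

By Helly's theorem in $\mathbb R^k$, this min-max value is unchanged when the maximum is restricted to some set of at most $k+1$ columns, all with $W_{ij}\neq0$. Linear programming duality gives $z$ supported on these columns with
$$Vz=0,\qquad\langle z,B_i\rangle=\mu,\qquad\sum_{j\in\mathrm{supp}(z)}\frac{|z_j|\nu_j^{1/p}}{|W_{ij}|}\le1.$$
Take $\pi$ from Lemma 5. For any $u$, write $y=W_\pi\circ(B_\pi-uV)$. Then
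$$9^{-k}\mu\le|\langle z,B_\pi-uV\rangle|\le N(y)\sum_{j\in\mathrm{supp}(z)}\frac{|z_j|\nu_j^{1/p}}{|W_{\pi j}|}\le3^{r+1}N(y).$$
By (2), $\mu^p\le S(9^k3^{r+1})^p\|y\|^p$. Minimize over $u$. ∎

### 3.2 Counting Cost Vectors

Although $V$ has $kd$ entries, it produces few essentially different cost vectors.

**Lemma 7.** *Consider the vectors $(f_i(V)/\Lambda)_{i\le n}$, where $V$ ranges over matrices with $\Lambda=F(V)+\beta>0$. This set contains an $O(\gamma)$-net in $\ell_1$ of size $\exp(D\cdot\mathrm{poly}(kr/\gamma))$.*

*Proof.* For each $V$, take a sketch $J$ of size $s$ from Corollary 3, and put $g_i=\kappa_i+\min_u\phi_i^J(u)$. Taking minima in (4) gives $|f_i(V)-g_i|\le\gamma f_i(V)+\eta_i$. Therefore $\sum_i|f_i(V)-g_i|\le\gamma\Lambda$, and $|g_i|\le2\Lambda$.

Define the signature of $V$ to be $J$ together with the truth values of
$$g_i\le\ell\gamma\Lambda/n,\qquad i\in[n],\quad \ell\in\mathbb Z,\quad|\ell|\le\lceil2n/\gamma\rceil.$$
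Matrices with the same signature have normalized cost vectors at $\ell_1$ distance $O(\gamma)$.

For fixed $J$ the $\kappa_i$ are constants. Each displayed condition is then a $\mathrm{poly}(sk)$-small formula in $\Lambda$ and the $sk$ entries of $V$ in the sampled columns. Rational powers are expressed by auxiliary variables. Fact 1 bounds the number of signatures by $(4d^3)^s(2n/\gamma)^{\mathrm{poly}(sk)}$. Keep one vector for each signature. ∎

### 3.3 Proof of Theorem 2

Let $\gamma'$ be a small constant times $\gamma/D$. Let $T=\Gamma D\cdot\mathrm{poly}(kr/\gamma')$, for a sufficiently large polynomial. Write $p=a/b$ with positive integers $a,b$.

**Algorithm 1 (Coreset).** While more than $10T(m_0+1)$ rows remain, perform the following round.

1. Apply Lemma 5 $T$ times, each time to the rows not yet marked in this round, and mark the set it returns.
2. Estimate each $e_i$ within a factor two, and mark the $T$ rows with the largest estimates.
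3. Keep the marked rows. Keep each other row independently with probability $2^{-a}$, and multiply its weights by $2^b$.

The number $\omega_i$ is the accumulated multiplier of row $i$, or zero if the row was deleted.

Consider one round, with $f_i,e_i,c_i,F,\beta$ referring to its input. An unmarked row $i$ took part in all $T$ applications of Lemma 5. For any $V$, Lemma 6 therefore gives $T$ distinct rows $\pi$ with $c_\pi(V)\ge c_i(V)/\Gamma$. Hence
$$c_i(V)\le\frac\Gamma T\sum_lc_l(V)\le\frac{2^p\Gamma}T\,(F(V)+\beta).$$
Step 2 ensures $e_i=O(\beta/T)$. Since $f_i\le2^p(c_i+e_i)$, every unmarked row satisfies
$$f_i(V)=O(\Gamma/T)\,(F(V)+\beta)\qquad\text{for all }V.$$

Step 3 multiplies the costs of the unmarked rows by independent variables $\xi_i\in\{0,2^a\}$ of mean one. Let $x$ belong to the net of Lemma 7 with accuracy $\gamma'$. Its entries sum to at most one, so $\sum x_i^2=O(\Gamma/T)$ over the unmarked rows. By Hoeffding's inequality,
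$$\Pr\Big[\Big|\sum_{i\text{ unmarked}}(\xi_i-1)x_i\Big|>\gamma'\Big]\le2\exp\big(-\Omega(\gamma'^2T/\Gamma)\big).$$
Our choice of $T$ permits a union bound over the net. Because $|\xi_i-1|\le2^a$, the estimate extends to every $V$ with error $O(\gamma')$. The same argument applies to the single vector $(e_i/\beta)_i$. If a normalizing denominator is zero, the corresponding costs are all zero and stay zero.

Thus, except with probability $2^{-20D}$, a round does three things:

- it changes every $F(V)$ by $O(\gamma')(F(V)+\beta)$;
- it changes $\beta$ by $O(\gamma')\beta$;
- it retains at most $3/4$ of the rows.

We abort if the last condition fails, so there are $O(\log n)$ rounds. The weights keep rank at most $r$, and their ratio stays below $\Delta n^{O(1)}$. All lemmas therefore apply throughout with $O(D)$ in place of $D$. The quantities $F(V)+\beta$ and $\beta$ grow by at most a factor two in total, so the accumulated errors are as claimed. The size bound is the stopping condition, and the time is dominated by $O(T\log n)$ applications of Lemma 5. ∎

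## 4 Weighted $\ell_p$-Approximation Algorithms

### 4.1 Simple PTAS

We first give a slow scheme, which we will run only on small instances.

**Lemma 8.** *Rational factors of cost at most $\mathrm{OPT}+O(\gamma)(\mathrm{OPT}+\delta)$ can be found in time $(2nd)^{\mathrm{poly}(kr/\gamma)}\mathrm{poly}(L+\log(1/\delta))$.*

*Proof.* Take any solution $(U,V)$ and apply Corollary 3 with $B=UV$. Let $\hat u_i$ minimize $\phi_i^J$. Minimizers exist and form a closed set, so we can break ties first by Euclidean norm and then lexicographically. By (4),
$$(1-\gamma)\phi_i(\hat u_i)\le(1+\gamma)\phi_i(U_i)+2\eta_i.$$
Replacing $U$ by the matrix $\hat U$ with rows $\hat u_i$ thus multiplies the cost by at most $1+O(\gamma)$. The matrix $\hat U$ is determined by the input, the sketch, and the $sk$ entries of $V$ in the sampled columns.

Start from a solution of cost at most $\mathrm{OPT}+\gamma\delta$. Make this replacement for $U$, and then make it for $V$ in the transposed instance. The result is determined by two sketches and a vector $\theta^*\in\mathbb R^{2sk}$.

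For fixed sketches, the same minimization rules define matrices $U(\theta),V(\theta)$ for *every* $\theta\in\mathbb R^{2sk}$. Each row of $U(\theta)$ and each column of $V(\theta)$ is defined by a $\mathrm{poly}(sk)$-small formula.

Enumerate the two sketches. Also enumerate the numbers $\Lambda=2^t\delta$, $t\geq0$, up to $2(\|W\circ A\|^p+\delta)$. One of them lies between $\mathrm{OPT}+\delta$ and twice that value. For each choice, consider the formulas
$$\big|W_{ij}\big(A-U(\theta)V(\theta)\big)_{ij}\big|^p\le\frac{\ell\gamma\Lambda}{nd},\qquad(i,j)\in[n]\times[d],\quad0\le\ell\le\Big\lceil\frac{2nd}\gamma\Big\rceil.$$
Fact 1 supplies one $\theta$ for each vector of truth values.

For the correct choices, $\theta^*$ has cost at most $2\Lambda$. The supplied point with the same truth values therefore costs at most $\gamma\Lambda$ more than $\theta^*$. Use Fact 1 to round each candidate to rationals, finely enough to change its cost by at most $\gamma\delta$. Evaluate the costs to this accuracy and return the best candidate. ∎

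### 4.2 Regression

Let $\Phi$ denote a quantity of the form $D^{\mathrm{poly}(kr/\gamma)}$, where the polynomial may change between uses.

**Lemma 9.** *Consider a regression problem $\min_u\|Mu-v\|^p$ with $k$ unknowns, $N\le nd$ equations and $L'$-bit rational entries. With probability $1-2^{-10D}$, it can be solved within a factor $1+O(\gamma)$ in time $N\Phi\,\mathrm{poly}(L')$. The answer has $\Phi\,\mathrm{poly}(L')$ bits.*

*Proof.* Apply Theorem 2 with unit weights and $A=B=[M\ v]$. The $\ell_p$ distance from a row $y$ to a hyperplane $x^\perp\subset\mathbb R^{k+1}$ is $|\langle x,y\rangle|$ times a positive factor depending only on $x$. This holds because the quotient space is one-dimensional (compare [BBB+19, Lemma 1]). So the coreset preserves $\|Mu-v\|^p$ within $1\pm\gamma$ for all $u$.

On the $m\le\Phi$ remaining equations, compute a least-squares solution $u_0$. Let $\rho$ be the Euclidean norm of its residual, and stop if $\rho=0$. The $\ell_p$ and Euclidean norms on $\mathbb R^m$ agree within $m^{O(1)}$. Hence an optimal $Mu$ lies within distance $m^{O(1)}\rho$ of $Mu_0$, and every residual has $\ell_p$ norm at least $m^{-O(1)}\rho$. By (1), it suffices to search a grid of $(2m/\gamma)^{O(k)}$ points around $Mu_0$ in an orthogonal basis of the column space. ∎

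### 4.3 The Complete Algorithm

Let $\gamma$ be a sufficiently small constant times $\varepsilon$. In all recursive calls, $D$ refers to the original input.

**Algorithm 2 (Solve).** The input is a set $R$ of rows.

1. If $|R|=1$, return an exact factorization.
2. Split $R$ into halves and solve each recursively. Stack the answers into a matrix $B$, factored with inner dimension $2k$.
3. Apply Theorem 2 with $B$. Let $\mathcal I'$ be the instance on the kept rows, with weights $\omega_iW_i$.
4. Apply Theorem 2 to the transpose of $\mathcal I'$, using the corresponding part of $B$. This keeps and rescales some columns. Call the result $\mathcal I''$.
5. Solve $\mathcal I''$ by Lemma 8, and let $U''$ be the left factor.
6. Fit each of the $d$ columns of $\mathcal I'$ to $U''$ by Lemma 9, obtaining $V$.
7. Fit each original row in $R$ to $V$ by Lemma 9, obtaining $U$. Return $(U,V)$.

*Proof of Theorem 1.* There are $O(nd+n\log n)$ randomized calls. With probability at least $0.9$ they all succeed, and we assume that they do.

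*Approximation.* We show by induction that the answer on $R$ costs at most $(1+\varepsilon)\mathrm{OPT}_R+\delta$, where $\mathrm{OPT}_R$ is the optimum on those rows. Put $\Lambda=\mathrm{OPT}_R+\delta$. The optima of the two halves sum to at most $\mathrm{OPT}_R$, so $B$ has error at most $2\Lambda$. By Theorem 2 its error on $\mathcal I'$ is at most $4\Lambda$.

Let $F'(V)$ be the cost of $V$ on $\mathcal I'$ with the best left factor. Let $G'(U)$ and $G''(U)$ be the costs of $U$ on $\mathcal I'$ and $\mathcal I''$ with the best right factor. Theorem 2 gives, at every argument,
$$|F'-F|\le\gamma(F+2\Lambda),\qquad|G''-G'|\le\gamma(G'+4\Lambda).$$
Since $\inf G'=\inf F'$, we get $\inf G''\le\mathrm{OPT}_R+O(\gamma)\Lambda$.

A bound of the same form now passes along the following chain: to $G''(U'')$ by Step 5, to $G'(U'')$ by the column coreset, to $F'(V)$ by Step 6, to $F(V)$ by the row coreset, and to the output by Step 7. Our choice of $\gamma$ closes the induction.

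*Running time.* Rescaling increases $D$ by only a constant factor. So $\mathcal I''$ has at most $\Phi$ entries, each with $L+O(D)$ bits. The matrix $B$ is used only to select rows and columns, and its entries never enter Steps 5–7. Consequently bit lengths do not grow along the recursion: every factor has entries of $\Phi\,\mathrm{poly}(L+\log\frac1\delta)$ bits.

Outside its recursive calls, the call on $R$ takes time $|R|\,d\,\Phi\,\mathrm{poly}(L+\log\frac1\delta)$. The sizes $|R|$ sum to $O(nD)$, which proves the time bound.

*Weights without zeros.* Use $k+1$ steps of Gaussian elimination to test whether $\mathrm{rank}(A)\le k$, and factor $A$ exactly if so. Otherwise $A$ has a nonsingular submatrix of order $k+1$, whose inverse has entries at most $k!\,2^{kL}$ in absolute value. Every matrix of rank at most $k$ then differs from $A$ in some entry by at least $2^{-O(k(L+\log k))}$. Since all $|W_{ij}|\ge1$, we have $\mathrm{OPT}\ge2^{-O(k(L+\log k))}$. Run the algorithm with accuracy $\varepsilon/2$ and with $\delta$ equal to $\varepsilon/2$ times this bound. ∎

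## 5 Hardness

We prove Theorem 3 by reduction from $h$-Clique on a graph with vertex set $[N]$, where $h\le N$. This problem is W[1]-hard, and under ETH it has no $f(h)N^{o(h)}$-time algorithm [CHKX06].

**Reduction.** Let $G=2^N$, and let $\lambda$ be the least power of two that is at least $64hG$. Put $Z=\lambda^{2N}$ and $\zeta=Z^{-c_0}$, where $c_0$ is a sufficiently large absolute integer constant.

There are $d=4h+2$ columns, named $x_0$, $z$, and $x_a,x'_a,y_a,y'_a$ for $a\in[h]$. The target rank is $k=2h+1$, which is the number of $x$-columns. The intended row space is given by
$$y_a=t_ax_a+x_0,\qquad y'_a=t'_ax'_a,\qquad z=x_0+\sum_a(x_a+x'_a).\tag{6}$$
The choice $t_a=1/t'_a=\lambda^{2v}$ means that the $a$-th vertex of the clique is $v$.

Each entry has a target $A_{ij}\in\{0,1\}$ and a tolerance $\tau_{ij}$, and its weight is $1/\tau_{ij}$. Multiplying all weights by $Z$ makes them integers. A *pinned* entry has tolerance $\zeta$. Entries that are not pinned have target zero, and they have tolerance $Z$ unless stated otherwise.

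- *Basis rows.* There is one for each $x$-column. Pin its $x$-part to the corresponding unit vector and pin $z=1$. In the row for $x_0$, pin every $y_a=1$ and $y'_a=0$. In the row for $x_a$, give $y_a$ tolerance $\lambda^{2N}$. In the row for $x'_a$, give $y'_a$ tolerance $\lambda^{-2}$. In these last two kinds of row, pin all other $y$- and $y'$-entries to zero.
- *Link rows.* For each $a$, pin $x_a=1$, $y_a=0$, $y'_a=1$ and $z=1$. Pin all $x$-entries other than $x_0,x_a,x'_a$ to zero.
- *Clause rows.* There is one for each $a<b$ and each ordered pair $(v,w)$ of equal or nonadjacent vertices. Pin $z=1$, and pin all $x$-entries other than $x_a,x'_a,x_b,x'_b$ to zero. Give $y_a,y'_a,y_b,y'_b$ the respective tolerances
$$\lambda^{2v-2},\quad\lambda^{-2v-2},\quad\lambda^{2w-2},\quad\lambda^{-2w-2}.$$

**Lemma 10 (Completeness).** *If there is an $h$-clique, some matrix $X$ of rank $k$ has $|X_{ij}-A_{ij}|\le\tau_{ij}$ for all $i,j$.*

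*Proof.* Let $v_1,\dots,v_h$ be a clique, and use the space (6) with $t_a=1/t'_a=\lambda^{2v_a}$. A vector of this space is determined by its $x$-part. The unit vectors fit the basis rows. For link row $a$, take $x_a=1$, $x_0=-t_a$ and $x'_a=t_a$.

In a clause row we have $v_a\ne v$ or $v_b\ne w$; say the former. Use the unit vector for $x_a$ if $v_a<v$, and the unit vector for $x'_a$ if $v_a>v$. ∎

**Lemma 11 (Soundness).** *If a matrix $X$ of rank at most $k$ has $|X_{ij}-A_{ij}|\le G\tau_{ij}$ for all $i,j$, then there is an $h$-clique.*

*Proof.* All entries of $X$ are at most $2GZ$ in absolute value. Write $\approx$ for equality up to $\zeta Z^{O(1)}$. By the choice of $c_0$, every such error below is at most $\lambda^{-2N-2}$.

Let $t_a$ be the $y_a$-entry of $X$ in the basis row for $x_a$, and define $t'_a$ likewise. The $x$-parts of the basis rows form a matrix that is entrywise within $G\zeta$ of the identity. These rows therefore span the row space of $X$. The coefficients of any row in this basis are $\approx$ its $x$-entries. Hence every row of $X$ satisfies (6) with $\approx$ in place of equality.

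In link row $a$, this gives successively $x_0\approx-t_a$, then $x'_a\approx t_a$, and then $t_at'_a\approx1$. The basis rows give $|t_a|\le G\lambda^{2N}$ and $|t'_a|\le G\lambda^{-2}$. So $\lambda\le|t_a|\le\lambda^{2N+1}$, and there is $v_a\in[N]$ with $\lambda^{2v_a-1}\le|t_a|\le\lambda^{2v_a+1}$. It follows that $|t'_a|\ge\frac12\lambda^{-2v_a-1}$.

Suppose $v_a$ and $v_b$ are equal or nonadjacent for some $a<b$, and consider their clause row. There $x_a+x'_a+x_b+x'_b\approx1$, so one term has absolute value at least $1/5$. By symmetry assume it is $x_a$ or $x'_a$. In the two cases, respectively,
$$|y_a|\ge\tfrac15\lambda^{2v_a-1}-\lambda^{-2N-2}>G\lambda^{2v_a-2},$$
$$|y'_a|\ge\tfrac1{10}\lambda^{-2v_a-1}-\lambda^{-2N-2}>G\lambda^{-2v_a-2}.$$
Both contradict the hypothesis. Thus $v_1,\dots,v_h$ is a clique. ∎

*Proof of Theorem 3.* The construction has $O(h^2N^2)$ rows and $\log\Delta=O(N^2)$. Repeat rows until $\log\Delta\le n^\alpha$. Then $n$ is still polynomial in $N$, with degree independent of $h$.

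Before the weights are scaled to integers, Lemma 10 gives $\mathrm{OPT}\le nd$ if there is a clique. Lemma 11 gives $\mathrm{OPT}\ge2^{pN}$ if there is none. For large $N$ the ratio exceeds $n^c$. Since $k=2h+1$, this is a parameterized reduction. An algorithm with the stated running time would decide $h$-Clique in time $f(2h+1)N^{o(h)}$. ∎

## 6 Additional Results

### 6.1 Tensors

**Theorem 4.** *Fix an order $t$. Let $A,W$ be order-$t$ tensors, each with $N$ integer entries of $L$ bits. Suppose $W\neq0$ and every single-mode flattening of $W$ has rank at most $r$. Let $\mathrm{OPT}$ be the infimum of $\|W\circ(A-X)\|_p^p$ over tensors $X$ of CP rank at most $k$. With probability at least $0.9$, one can find such a tensor, in factored form, of cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$. The time is*
$$N(\log_24N\Delta)^{\mathrm{poly}(kr/\varepsilon)}\,\mathrm{poly}\big(L+\log(1/\delta)\big),$$
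*where the polynomials may depend on $p$ and $t$.*

*Proof.* Process the modes in turn. Flatten the current instance along the current mode. Theorem 1, repeated to reduce its failure probability, gives a rank-$k$ matrix $B$. Flattening relaxes the rank constraint, so the error of $B$ is at most twice the current tensor optimum plus $\delta$. Apply Theorem 2 with this $B$. It deletes and rescales slices, which cannot increase any flattening rank of $W$.

The coreset guarantee holds for every $V$. In particular, it holds when the rows of $V$ are the flattened outer products of the factors in the other modes. Each step therefore changes the optimum by $O(\gamma)(\mathrm{OPT}+\delta)$. A near-optimal solution lifts back, with a loss of the same order, by refitting the factor of that mode using Lemma 9.

After $t$ steps the tensor has at most $\Phi$ entries, where now $D=\log_2(4N\Delta)$. The proof of Lemma 8 applies to it with $t$ successive replacements, one per factor. It uses $t$ sketches and $tsk$ real unknowns. Each entry involves one row from each factor, so its formulas are still $\mathrm{poly}(sk)$-small. Take $\gamma$ to be a small multiple of $\varepsilon$. ∎

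### 6.2 A Lower Bound on Coreset Size

**Theorem 5.** *Fix $k=2h+1\ge3$. There are instances with $2k$ columns, positive weights and arbitrarily large $\Delta$ that have the following property. If $\omega_i\ge0$ and $\sum_i\omega_i^pf_i(V)=(1\pm\frac12)F(V)$ for all $V\in\mathbb R^{k\times 2k}$, then at least $(\log\Delta)^{h-o(1)}$ of the $\omega_i$ are nonzero.*

Theorem 2 applies to these instances with $B=A$ and $\beta=0$.

*Proof.* Use the columns of Section 5 and $n=N^h$ rows. Now let $G$ be the least power of two with $G^p\ge10nd$, and define $\lambda,Z,\zeta$ from $G$ as before. Then $\log\Delta=O(hN\log N)$.

For each $v\in[N]^h$, create a row with $z$ pinned to one and $x_0$ pinned to zero. For every $a$, give $y_a$ tolerance $\lambda^{2v_a-2}$ and $y'_a$ tolerance $\lambda^{-2v_a-2}$. Let $V_v$ be a basis of the space (6) with $t_a=1/t'_a=\lambda^{2v_a}$.

As in Lemma 10, every row other than $v$ costs at most $d$ under $V_v$. Row $v$ costs at least $G^p$. Otherwise some vector of the space would meet its tolerances within a factor $G$. That vector would have some $|x_a|$ or $|x'_a|$ at least $1/(4h)$, and the corresponding $y_a$ or $y'_a$ would exceed its tolerance by more than a factor $G$.

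Thus $F(V_v)\le1.1f_v(V_v)$, and the upper estimate at $V_v$ forces $\omega_v^p\le2$. This holds for every $v$. If some $\omega_v$ were zero, the weighted sum at $V_v$ would be at most $2nd<F(V_v)/2$. So all $N^h\ge(\log\Delta)^{h-o(1)}$ rows are needed. ∎
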